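\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem{cit}{}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact sampling for $U(1)$ gauge theory]
{Exact sampling for the three-dimensional Villain $U(1)$ gauge theory at all couplings}
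\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $U(1)$ lattice gauge theory in three dimensions is a standard example of
confinement. It is expected to have a single, massive phase, but convergent
expansions reach only very strong and very weak coupling. For the Villain
action and every fixed inverse coupling $\beta>0$ we sample exactly from the
model, on a cube with free or periodic boundary condition, with an expected
number of real operations that is linear in the volume. The proof shows that
the model has no phase transition: for every $\beta$ the Gibbs measure is
unique, correlations decay exponentially and the free energy is analytic.
The main step is a bound on the sign clusters of the dual model, the
integer-valued Gaussian free field, at all temperatures.
\end{abstract}

\maketitle

\section{Introduction}

In this article we use Kramers--Wannier duality to construct an exact sampler
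for three-dimensional compact electrodynamics. Ullrich \cite{U} samples the
planar Ising model at all temperatures by moving a configuration to the dual
lattice through the random cluster model. No such transfer is known for the
gauge theory. We transfer an estimate instead, and the algorithm
(Algorithm~1, in Section~\ref{sec-sampling}) works on the gauge field itself.
Time is counted in the real number model, where arithmetic, comparisons,
$\exp$, $\cos$ and uniform random numbers have unit cost.

Our result is the following.

\begin{cit}[Theorem~\ref{th-main}]
Consider the three-dimensional $U(1)$ lattice gauge theory with Villain
action. For every $\beta>0$,
\begin{itemize}
\item the model on a cube of $N$ sites, with free or periodic boundary
condition, can be sampled exactly in expected time at most $c_\beta N$;
\item there is exactly one Gibbs measure on $\Z^3$, and its correlations
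decay exponentially;
\item the free energy is analytic at $\beta$.
\end{itemize}
\end{cit}

In particular, the mean of an observable of variance one can be estimated
with root mean square error $\eps$ from samples that cost
$O_\beta(N\eps^{-2})$ in total.

Polyakov \cite{Po} predicted that monopoles make this model massive however
weak the coupling is. For small $\beta$, exponential decay and analyticity
follow from the strong coupling expansion \cite{OS}. G\"opfert and Mack
\cite{GM}, building on Brydges' proof of Debye screening \cite{Br}, proved
exponential decay in the dual model for large $\beta$. They obtained the area
law for all $\beta$, because Wilson loops are monotone in $\beta$. No such
monotonicity is known for the mass gap, and some other ferromagnetic actions
do have first-order transitions \cite{vES}. To our knowledge, none of the
three statements above was known for all $\beta$. The linear-time exact
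samplers of \cite{AJ,FGY} require strong spatial mixing, which we neither use
nor prove.

The central argument is in Section~\ref{sec-clusters}. We compute the response
of the dual model to a small external field to leading order, with the exact
constant. If long thin clusters were not exponentially rare, we could pack
many of them into a box and obtain a larger constant.

\section{The gauge model}\label{sec-model}

We draw the gauge theory on the lattice dual to $\Z^3$, so that its links are
the faces of $\Z^3$ and its plaquettes are the edges of $\Z^3$. Fix
orientations of all edges and faces. A configuration $\theta$ assigns an angle
in $\R/2\pi\Z$ to each face. The field strength $F_e$ is the signed sum of the
angles of the four faces that contain $e$. The \emph{Villain weight} is
\[
w(t)=\sum_{k\in\Z}e^{-k^2/2\beta}e^{ikt}
=\sqrt{2\pi\beta}\,\sum_{k\in\Z}e^{-\beta(t-2\pi k)^2/2}.
\]
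For finite $\Lambda\subset\Z^3$ let $E(\Lambda)$ be the set of edges
$\{v,v+e_i\}$ with $v\in\Lambda$ and $i\le3$, and put
\[
w_\Lambda=\prod_{e\in E(\Lambda)}w(F_e),\qquad
\pi_\Lambda(d\theta)=\frac1{Z_\Lambda}\,w_\Lambda(\theta)\,d\theta ,
\]
where $d\theta$ is the product of uniform distributions. This is the model
with \emph{free boundary condition}. The same formula on a torus defines the
periodic one. Gibbs measures are defined by the usual DLR equations. The
\emph{free energy} is the limit of $|\Lambda|^{-1}\log Z_\Lambda$ along cubes.

We write $\pi(f)$ for the integral of $f$, and $\pi(f;\mathcal E)$ for the
integral over an event $\mathcal E$. The constants $c,C>0$ may change from
line to line. They may depend on $\beta$, but are locally uniform in it. The
Euclidean norm is $\norm{\cdot}$, and $\bar h_B$ is the average of $h$ over
$B$.

The dimension enters through the Sobolev inequalities. Together with H\"older's
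inequality they give, for a cube $B$ of side $R\ge1$,
\begin{equation}\label{eq-sob}
\bar h_B^2\le \frac CR\norm{\nabla h}^2,\qquad
(\bar h_B-\bar h_D)^2\le\frac CR\norm{\nabla h}_D^2 .
\end{equation}
In the first bound $h$ has finite support. In the second, $D\supset B$ is a
box of aspect ratio at most $2$, and only edges inside $D$ are counted.

\section{Exact sampling}\label{sec-sampling}

Cut each axis into intervals with lengths in $[r,2r]$, where $r\ge4$. The
products of these intervals are called \emph{cells}. They form a copy of
$\Z^3$, in which we measure distances in the maximum norm. Let $B_j(Q)$ be the
set of cells within distance $j$ of the cell $Q$. A face belongs to the cell
of its lowest corner. We identify a set $A$ of cells with its union and call
its members \emph{active}. For $Q\notin A$ put
\[
G_{A,Q}(\theta)=\pi_A\bigl(w_Q\mid\theta\text{ outside }B_n(Q)\bigr).
\]
Suppose that, for every such partition, all finite $A$ and all $Q\notin A$,
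there is a number $\bar g_{A,Q}$, depending only on $A\cap B_n(Q)$, with
\begin{equation}\label{eq-M}
(1-\delta)\,\bar g_{A,Q}\le G_{A,Q}(\theta)\le\bar g_{A,Q}
\quad\text{for all }\theta,\qquad \delta=\tfrac14(4n+5)^{-3}.
\end{equation}
We show in Section~\ref{sec-efficient} that for every $\beta$ this holds for
some $r$ and $n$.

The algorithm activates the cells one by one. It is a block version of the
randomness recycler of Fill and Huber \cite{FH}, with a filter like that of
\cite{FGY}. A failed step spoils the distribution in a set $\cD$ of cells.
We then cut out a neighborhood of $\cD$ and discard it.

\begin{algorithm}[ht]
\caption{\quad Sampling from the gauge model}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A finite union $\Lambda$ of cells
\Statex \textbf{Output:} A configuration $\theta\sim\pi_\Lambda$
\State Set $A=\cD=\emptyset$ and draw all angles uniformly
\While{$A\ne\Lambda$ or $\cD\ne\emptyset$}
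 \If{$\cD=\emptyset$}
  \State Take a cell $Q$ of $\Lambda\setminus A$ and set
         $p=G_{A,Q}(\theta)/\bar g_{A,Q}$
  \State Add $Q$ to $A$ and call \Call{Update}{$Q,p$}
 \ElsIf{some $Q\in A$ has distance $n+1$ from $\cD$}
  \State Remove $Q$ from $A$
  \State Set $p=(1-\delta)\bar g_{A,Q}/G_{A,Q}(\theta)$ and call
         \Call{Update}{$Q,p$}
 \Else
  \State Let $I$ be the set of cells within distance $n$ of $\cD$
  \State Redraw uniformly all angles in $\cD$ or occurring in $w_I$
  \State Set $A=A\setminus I$ and $\cD=\emptyset$
 \EndIf
\EndWhile
\State \textbf{return} $\theta$
\Procedure{Update}{$Q,p$}
 \State Redraw the angles in $B_n(Q)$ from $\pi_A$, given all others
 \State With probability $1-p$, \emph{fail} and add $B_{n+1}(Q)$ to $\cD$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-alg}
Under \eqref{eq-M}, Algorithm~1 returns a sample of $\pi_\Lambda$ in expected
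time $O(|\Lambda|)$, with a constant depending on $\beta$, $r$ and $n$.
\end{proposition}

\begin{proof}
We claim that, given the record of successes and failures, $\theta$ has a
density proportional to $\phi\,w_A$, where $\phi$ depends only on the angles
in $\cD$.

Whenever \textsc{Update} is called, $B_n(Q)$ is disjoint from $\cD$. The
function $p$ depends only on angles in $B_{n+1}(Q)\setminus B_n(Q)$. It is
proportional to the ratio of the marginals, outside $B_n(Q)$, of the new and
the old $\pi_A$. So a success leaves $\phi$ unchanged, and a failure
multiplies it by $(1-p)/p$. In the last case of the loop, $w_{A\setminus I}$
shares no angle with $\phi\,w_I$, so the new law is $\pi_{A\setminus I}$. This
proves the claim. Termination depends only on the record, so the output is
exact.

Suppose that $f$ of the first $T$ updates fail. Each deactivation can be
charged to a failure within distance $2n+2$ that occurred since $\cD$ was last
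empty. A failure is charged at most $m=(4n+5)^3$ times. Hence
$T\le|\Lambda|+2mf$. Each update fails with conditional probability at most
$\delta=1/(4m)$. Stopping at a fixed time and letting it grow, we see that the
expected number of updates is at most $2|\Lambda|$.

An update involves boundedly many angles and can be done by rejection
sampling. Both $w$ and $G_{A,Q}$ are given by Gaussian series of bounded
dimension or their quotients, and so are the numbers $\bar g_{A,Q}$ that we
shall use. Thus $j$ digits cost time polynomial in $j$, and a comparison with a
uniform number takes bounded expected time.
\end{proof}

\section{The height model}\label{sec-height}

Insert the Fourier series of $w$ into $Z_A$ and integrate the angles. The
surviving terms are the integer $1$-forms on $E(A)$ with zero circulation
around every face. This gives the classical duality (see \cite{GM})
\begin{equation}\label{eq-dual}
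Z_A=\sum_h\rho(h),\qquad\rho(h)=e^{-\norm{\nabla h}^2/2\beta},
\end{equation}
where $h:\Z^3\to\Z$ has finite support and $\nabla h=0$ off $E(A)$.

For a positive definite quadratic form $H$ on $\R^I$, let
$P_H(h)\propto e^{-H(h)/2}$ on $\Z^I$. Put $\cL_H(b)=P_H(e^{b\cdot h})$ and
$H^*(b)=\sup_{h\in\R^I}(b\cdot h)^2/H(h)$. A measure with a larger form is
called \emph{stiffer}. By taking limits we allow forms that are infinite off a
subspace, and shift-invariant forms on heights modulo constants. A
\emph{damping} is a mixture of functions $e^{-H'}$ with forms $H'\ge0$. The
following inequalities are known, see \cite{Gi,FP,RS}. We recall the proof
because we need its notation.

\begin{lemma}\label{lem-G}
\begin{enumerate}
\item[(a)] If $H$ increases, then $\cL_H(b)$, $P_H((b\cdot h)^2)$ and
$\sum_he^{-H(h-s)/2}/\sum_he^{-H(h)/2}$ decrease, for all real $b$ and $s$.
Moreover $P_H(\cos b\cdot h)$ increases, and so does $P_H(\Phi)$ for every
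damping $\Phi$.
\item[(b)] $P_H((b\cdot h)^2)\le2\log\cL_H(b)\le H^*(b)$ and
$P_H(\cos b\cdot h)\ge e^{-H^*(b)/2}$.
\item[(c)] If $0\le H'\le H/4$ has rank $k$, then $P_H(e^{H'})\le2^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h,h'$ be independent samples, $u=h-h'$ and $u'=h+h'$. Given their common
class $\sigma$ modulo $2$, the vectors $u,u'$ are independent and identically
distributed. For linear forms $M$ and $m$ this gives
\begin{equation}\label{eq-K}
\Cov(M^2,m^2)=\tfrac12\,\E\Bigl[\E\bigl(M(u)m(u)\mid\sigma\bigr)^2\Bigr]\ge0 .
\end{equation}
In the same way $\Cov(\cosh M,m^2)\ge0\ge\Cov(\cos M,m^2)$. Dampings are
mixtures of cosines. By Poisson summation, the shifted quotient is the mean of
a cosine for the form $4\pi^2H^*$. This proves (a).

The shifted quotient is thus at most $1$, which gives the upper bound on
$\cL_H$. Pairing $h$ with $-h$ shows that it is at least $e^{-H(s)/2}$, and
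the dual of this is the bound on the cosine. Next,
$\cL_H(2b)=\E[\E(e^{b\cdot u}\mid\sigma)^2]\ge\cL_H(b)^4$, and iteration gives
the lower bound on $\cL_H$. For (c), write $e^{H'}$ as a Gaussian average of
exponentials and use (b).
\end{proof}

By the cosine bound, an integer linear form $m$ with $H^*(m)\le C$ vanishes
with probability at least $c$. By successive conditioning, $k$ such forms all
vanish with probability at least $c^k$.

Let $\mu_{\Lambda,\beta,\gamma}$ be the measure proportional to
$\rho(h)e^{-\gamma\norm h^2/2}$ on integer heights that vanish off $\Lambda$.
We omit $\gamma$ when it is zero, and $\beta$ when it is clear. Given $h$, open
each edge $uv$ independently with probability $1-e^{-2(h_uh_v)_+/\beta}$, and
call the result $\omega$. Its components are the \emph{sign clusters}, see
\cite{Lu,LO}.

Given $|h|$, the signs form an Ising model with couplings $|h_uh_v|/\beta$,
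and $\omega$ is its random cluster representation. The density of $|h|$ is a
product of single-site factors and the Ising partition function, which is
log-supermodular by Griffiths' inequalities. So $(|h|,\omega)$ is positively
associated \cite{LO}. It decreases stochastically if $\gamma$ increases or if
vertices are pinned to zero. In particular it has an increasing limit as
$\Lambda\uparrow\Z^3$, which is finite by Lemma~\ref{lem-G}(b). We denote the
limit by $\mu_{\beta,\gamma}$, and put $\mu=\mu_{\beta,0}$.

We shall also reveal the variables $|h_v|$ and $\omega_e$ one at a time. Call
an order \emph{admissible} if each edge comes after its endpoints. Revealing
an edge then just sets its coupling to $0$ or $\infty$. By the same
inequalities, the conditional law of each variable in an admissible order is
increasing in the earlier values.

For a finite set $S$, let $X_S$ equal $|h|$ on the clusters of $S$ and $0$
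elsewhere. Let $x\ge0$ have finite support. We write $U(x)$ for the set of
vertices in or adjacent to $S\cup\supp x$, and put
\[
\Phi_x(y)=\one\{y=0\text{ on }S\cup\supp x\}\,
\exp\Bigl(-\frac1\beta\sum_u\sum_{v\sim u}x_u|y_v|\Bigr).
\]
This is a damping that involves only $U(x)$, since $e^{-|t|}$ is a mixture of
Gaussians. Let $q_S(x)$ be the probability that the edges drawn for $h=x$
connect all of $\supp x$ to $S$. A closed edge $uv$ has weight
$e^{-(|h_u|+|h_v|)^2/2\beta}$. Hence, for $P=\mu_{\Lambda,\beta,\gamma}$ or its
limit,
\begin{equation}\label{eq-cluster}
P(X_S=x,\ h\ge0\text{ on }S)=\rho(x)\,e^{-\gamma\norm x^2/2}\,q_S(x)\,P(\Phi_x).
\end{equation}
Given $X_S=x$, the clusters of $S$ have independent fair signs. The
\emph{remainder} $y$, which is $h$ off these clusters and $0$ on them, has law
proportional to $\Phi_x\,dP$. This is a mixture of stiffer measures. In
particular $P(h_uh_v)=P(X_v(u)X_v(v))\ge0$.

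\section{The size of the sign clusters}\label{sec-clusters}

For a power of two $R$, let $\Pi_R$ be the orthogonal projection that averages
over the dyadic cubes of side $R$. Call $x\ge0$ \emph{lumpy at scale $R$} if
\[
\norm{(\Pi_R-\Pi_{2R})x}^2>4R^{-1/4}\norm x_1 .
\]
Call it \emph{$\ell$-thin} if it is not lumpy at any scale $R\ge\ell$ and
$\norm{\nabla x}^2\le C_0\norm x_1$, with $C_0$ from the next lemma. By
orthogonality and the Poincar\'e inequality, an $\ell$-thin $x$ satisfies
\begin{equation}\label{eq-thin}
\norm{\Pi_\ell x}^2\le26\,\ell^{-1/4}\norm x_1,\qquad
\norm x^2\le C\ell^2\norm x_1 .
\end{equation}

\begin{lemma}\label{lem-thin}
There are $R_0$ and $C_0$ such that, for $P=\mu_{\Lambda,\beta,\gamma}$ or its
limit, all $S$, $V$ and all $R\ge R_0$,
\begin{align*}
P(\norm{X_S}_1=V,\ X_S\text{ lumpy at scale }R)&\le e^{C|S|-cVR^{-9/4}},\\
P(\norm{X_S}_1=V,\ \norm{\nabla X_S}^2>C_0V)&\le e^{C|S|-V}.
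\end{align*}
For a single vertex $v$ and $\ell\ge R_0$, the probability that
$\norm{X_v}_1=V$ and $X_v$ is not $\ell$-thin is at most $Ce^{-cV^{2/11}}$.
\end{lemma}

\begin{proof}
There are at most $C^{|S|+V}$ possible values of $X_S$ with mass $V$. So the
second bound follows from \eqref{eq-cluster}.

Let $x$ be a lumpy value, $z=(\Pi_R-\Pi_{2R})x$ and $k=VR^{-11/4}$. Let $T$ be
the union of the $R$-cubes on which $|z|>R^{-1/4}$. As $\norm z_1\le2V$, it
consists of at most $2k$ cubes, and $\norm{\one_Tz}^2\ge2R^{-1/4}V$.

For fixed $T$, the form $H'(h)=cR^{-2}\norm{\one_T(\Pi_R-\Pi_{2R})h}^2$ has
rank at most $2k$. It satisfies the hypothesis of Lemma~\ref{lem-G}(c), by the
Poincar\'e inequality. The remainder is symmetric, so Jensen's inequality
gives $P(e^{H'(X_S)})\le2^{|S|+2k}$. Hence this $T$ occurs with probability at
most $2^{|S|+2k}e^{-cR^{1/2}k}$.

To count the sets $T$, consider the dyadic cubes of side $R^4$ that meet
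$\supp x$. Every component of the support meets $S$. So there are at most
$j=C(|S|+VR^{-4})$ such cubes, and at most $C^j$ choices for their union,
which contains $T$. Given the union, the number of choices for $T$ is at most
$R^{18k}(1+R^{-9})^{jR^9}\le R^{18k}e^j$. This proves the first bound for
large $R$.

Finally, $T\neq\emptyset$ forces $R^{11/4}\le2V$. Summing over $R$ gives the
last statement.
\end{proof}

The next lemma uses that the heights are integers. It compares correlations in
the manner of Lebowitz \cite{Le}. Let $o$ be the origin.

\begin{lemma}\label{lem-chi}
The susceptibility $\chi=\sum_v\mu(h_oh_v)=\mu(X_o(o)\norm{X_o}_1)$ is finite,
locally uniformly in $\beta$.
\end{lemma}

\begin{proof}
Fix a large $\ell$. Let $\Lambda$ be a cube made of dyadic $\ell$-cubes, and
work under $\mu_\Lambda$. Put $M=\sum_vh_v$ and
$s(\beta)=\E M^2/|\Lambda|$.

For an $\ell$-cube $B$ choose $z\in B$, and let $m=2\pi(\bar h_B-h_z)$. Put
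$\varphi(t)=\E\cos tm$ and $\psi(t)=\E M\sin tm$. Then $\varphi\ge c$ on
$[0,1]$. In the notation of \eqref{eq-K},
\[
\psi'\varphi-\psi\varphi'=\tfrac12\,\E\bigl[M(u)\,m(u)\cos tm(u')\bigr].
\]
Conditioning on $\sigma$ shows that the right side is at most
$\Cov(M^2,m^2)^{1/2}$ in modulus. We integrate $(\psi/\varphi)'$ over $[0,1]$.
Since $\sin m=\sin2\pi\bar h_B$ and $m^2\le C\norm{\nabla h}_B^2$, we get from
\eqref{eq-K}
\begin{equation}\label{eq-der}
|\Lambda|\,s'(\beta)=\frac{\Cov(M^2,\norm{\nabla h}^2)}{2\beta^2}
\ge c\sum_B\bigl(\E M\sin2\pi\bar h_B\bigr)^2 .
\end{equation}

Given $X_v=x$, the mean of $h_v\sin2\pi\bar h_B$ is
$x_v\kappa\sin2\pi\bar x_B$, where $\kappa$ is the mean of $\cos2\pi\bar y_B$.
By \eqref{eq-sob} and Lemma~\ref{lem-G}(b),
$1\ge\kappa\ge e^{-C/\ell}\ge1/2$. So $\kappa\sin2\pi t\ge\pi t-20t^2$ for
$t\ge0$. With \eqref{eq-thin} and Lemma~\ref{lem-thin},
\[
\ell^3\sum_B\E M\sin2\pi\bar h_B
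\ge\sum_v\E\Bigl[X_v(v)\bigl(\pi\norm{X_v}_1-20\norm{\Pi_\ell X_v}^2\bigr)\Bigr]
\ge(s-C)|\Lambda| .
\]
By \eqref{eq-der} and Cauchy--Schwarz, $s'\ge c(s-C)_+^2$ on
$[\beta,\beta+1]$. As $s$ does not blow up on this interval,
$s(\beta)\le C+1/c$. Now let $\Lambda$ grow and use monotonicity in $\Lambda$.
\end{proof}

By \eqref{eq-thin} and Lemma~\ref{lem-thin}, also $\mu(\norm{X_o}^2)\le C$.
Next we show that a mass $\gamma$ suppresses clusters larger than $1/\gamma$.

\begin{lemma}\label{lem-mass}
Let $0\le\gamma\le1$ and $\beta\le\beta'\le\beta+1$. For $x\ne0$ and $k\ge1$,
\begin{align}
\mu_{\beta,\gamma}(X_o=x)&\le
 e^{-\gamma\norm x_1/2+C\gamma|\supp x|}\,\mu_{\beta,0}(X_o=x),\label{eq-L1}\\
\mu_{\beta',0}(X_o=x)&\le
 e^{C(\beta'-\beta)(\norm{\nabla x}^2+|\supp x|)}\,\mu_{\beta,0}(X_o=x),
 \label{eq-L2}\\
\mu_{\beta,\gamma}\bigl(X_o(o);\norm{X_o}_1\ge k\bigr)&\le
 Ck^{-1}e^{-c\gamma k}.\label{eq-tail}
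\end{align}
\end{lemma}

\begin{proof}
We work with $P=\mu_{\Lambda,\beta,\gamma}$ and pass to the limit at the end.
Let $U=U(x)$. By Lemma~\ref{lem-G}(a), applied first to the damping $\Phi_x$
and then to the remainder of $X_U$,
\[
2\,\partial_\gamma\log P(\Phi_x)
\le P(\norm h^2)-P\bigl(\norm h^2\bigm| h|_U=0\bigr)
\le P(\norm{X_U}^2)\le C|U| .
\]
With \eqref{eq-cluster} and $\norm x^2\ge\norm x_1$ this gives \eqref{eq-L1}.

Passing from $\beta$ to $\beta'$ decreases $q_o(x)$ and replaces $\Phi_x$ by
$\Phi_x^{\beta/\beta'}$. By Lemma~\ref{lem-G}(a) and Jensen's inequality, the
new mean is at most $\mu(\Phi_x)^{\beta/\beta'}$. Since
$\mu(\Phi_x)\ge c^{|U|}$, we get \eqref{eq-L2}.

For \eqref{eq-tail} we use Hutchcroft's ghost field argument \cite{Hu} and the
OSSS inequality in the form of \cite{DRT}. We repeat the proof of the latter,
since our variables are not binary. Let $f$ be the indicator of
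$\{|h_o|\ge j,\ |\supp X_o|\ge k\}$. Color each vertex green with probability
$1/k$, and let $g$ be the indicator that $\supp X_o$ contains a green vertex.
For large $k$,
\[
\Cov(f,g)\ge P(f)\,(1-e^{-1}-\chi/k)\ge P(f)/2 .
\]
Fix the colors. We determine $g$ by exploring the clusters of the green
vertices in an admissible order. Denote the variables $|h_v|,\omega_e$ by
$Y_i$. Generate them by quantile transforms of independent uniform numbers
$\xi_1,\xi_2,\dots$ until the exploration stops, at time $\tau$. Then complete
the order admissibly. With a second sequence $\xi'$, let $Y^t$ be generated in
this same order, using $\xi_s$ for $t<s\le\tau$ and $\xi'_s$ otherwise.

Given $\xi_1,\dots,\xi_t$, the vector $Y^t$ has law $P$. The vector $Y^0$
agrees with the exploration, and the last $Y^t$ is independent of it. If the
exploration reveals the variable $i$ at time $t$, monotonicity and integrality
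give
\[
|f(Y^t)-f(Y^{t-1})|\le\bigl(f(Y^t)-f(Y^{t-1})\bigr)\bigl(Y^t_i-Y^{t-1}_i\bigr).
\]
Expand the product and condition on $\xi_1,\dots,\xi_{t-1}$. The two diagonal
terms have mean $P(fY_i)$. The two others have mean at least $P(f)P(Y_i)$.
This follows from Harris' inequality in $\xi'$, because $Y_i^t$ does not
depend on $\xi_t,\xi_{t+1},\dots$ and $Y_i^{t-1}$ does not depend on
$\xi_{t+1},\xi_{t+2},\dots$.

Averaged over the colors, each variable is revealed with probability at most
$C/k$, by Lemma~\ref{lem-chi}. Summing over $t$, we obtain
$\Cov(f,g)\le Ck^{-1}\sum_i\Cov(f,Y_i)$. By association,
$\Cov(f,|h_v|)\le\Cov(f,h_v^2)$. For $e=uv$ we have
\[
\Cov(f,\omega_e)\le P(f)-P(f\mid h_u=h_v=0)\le C\Cov(f,h_u^2+h_v^2).
\]
Therefore $-\partial_\gamma P(f)\ge ckP(f)$ for large $k$. We integrate this
and sum over $j$.

Now take a small constant $c_1$. Clusters with $|\supp x|\ge c_1k$ gain a
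factor $Ce^{-c\gamma k}$ by what we just proved. Those with $\norm x_1\ge k$
and smaller support gain it by \eqref{eq-L1}. Markov's inequality at
$\gamma=0$ gives the factor $1/k$.
\end{proof}

A uniform field shifts the heights in a large box by a large amount. We prevent
this by a penalty on block averages, which thin clusters hardly feel. Let
$P_W$ be the measure on heights supported in $\Lambda\setminus W$ with the form
\[
\beta^{-1}\norm{\nabla h}^2+\gamma\norm{\Pi_\ell h}^2,
\]
and let $\cL_W$ be its Laplace transform.

\begin{lemma}\label{lem-upper}
There is $K\ge1$ such that for every fixed $\ell$, with $\gamma=Ka$,
\[
\log\cL_\emptyset(a\one)\le\bigl(\tfrac12\chi+o(1)\bigr)\,a^2|\Lambda|
\qquad\text{as }a\downarrow0,\text{ uniformly in }\Lambda.
\]
\end{lemma}

\begin{proof}
We have $\norm h^2\le\norm{\Pi_\ell h}^2+C\ell^2\norm{\nabla h}^2$. So
$P_\emptyset$ is stiffer than $P=\mu_{\Lambda,\beta',\gamma}$, where
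$1/\beta'=1/\beta-C\ell^2\gamma$. It suffices to bound $\log P(e^{aM})$ for
$M=\sum_vh_v$. The remainder of $X_v$ has a smaller Laplace transform than
$P$. Hence, for $0\le t\le a$,
\[
\partial_t\log P(e^{tM})\le\sum_vP\bigl(X_v(v)\sinh(t\norm{X_v}_1)\bigr)
\le t|\Lambda|\;\mu_{\beta',\gamma}\Bigl(X_o(o)\,\frac{\sinh(a\norm{X_o}_1)}a\Bigr).
\]
We show that the last mean has upper limit at most $\chi$.

Choose $K$ so that $cK\ge2$ in \eqref{eq-tail}, for all couplings in
$[\beta,\beta+1]$. Then clusters with $\norm x_1\ge T/a$ contribute at most
$Ce^{-T}$. For the others, $\sinh(a\norm x_1)/a\le e^T\norm x_1$. By
\eqref{eq-L1} and \eqref{eq-L2}, each fixed $x$ has probability at most
$(1+o(1))\mu(X_o=x)$. By the same bounds, an $R_0$-thin $x$ with
$\norm x_1\le T/a$ has probability at most $C_{T,\ell}\,\mu(X_o=x)$. Clusters
that are not $R_0$-thin have uniformly small tails by Lemma~\ref{lem-thin}.
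Dominated convergence gives the bound $\chi+Ce^{-T}$, and $T$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop-pack}
There are $\ell\ge R_0$ and $\lambda>0$ such that, for all finite $S$ and all
$V$,
\[
\mu\bigl(\norm{X_S}_1=V,\ X_S\text{ is $\ell$-thin}\bigr)\le e^{|S|-\lambda V}.
\]
\end{proposition}

\begin{proof}
Fix $\ell\ge R_0$ with $26\,\ell^{-1/4}\le1/K$ and write $\Pi=\Pi_\ell$.
Constants may now depend on $\ell$. We will choose a small $\eta$, then a small
$a$, and put $\gamma=Ka$ and $\lambda=a/32$.

Suppose that the bound fails for some $S$ and $V$. Then $|S|\le\lambda V$. Let
$\mathcal X$ be the finite set of $\ell$-thin values of $X_S$ with mass $V$,
and let $p(x)=\rho(x)q_S(x)\mu(\Phi_x)$. By \eqref{eq-cluster},
$\sum_{\mathcal X}p(x)\ge e^{-2\lambda V}$. Also $|U(x)|\le14V$.

\emph{Inserting one copy.} Let $\Lambda$ be a cube that contains all $U(x)$,
and let $W\subset\Lambda$. Put $x'=x\one_{W^c}$. Let $O_W(x)$ be the sum of
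$1+x_v^2$ over all $v\in U(x)$ that are in or adjacent to $W$. We claim that,
for every $b$,
\begin{equation}\label{eq-step}
\cL_W(b)\ge\sum_{x\in\mathcal X}p(x)\,e^{b\cdot x'-aV/2-CO_W(x)}\,
\cL_{W\cup U(x)}(b-\gamma\Pi x').
\end{equation}

Draw $h$ from $P_W$, and $\omega$ by the usual rule. Let $\mathcal E_x$ be the
event that $h=x'$ on $S\cup\supp x$, that no open edge leaves $\supp x$, and
that each vertex of $\supp x$ is joined to $S$ by a path in $\supp x$ whose
edges are open or touch $W$. Given $x'$, the last condition has probability at
least $q_S(x)$. As in \eqref{eq-cluster},
\[
P_W(e^{b\cdot h};\mathcal E_x)\ge\rho(x')\,q_S(x)\,
e^{b\cdot x'-\gamma\norm{\Pi x'}^2/2}\,
P_W\bigl(\Phi_x(y)\,e^{(b-\gamma\Pi x')\cdot y}\bigr).
\]
Here $\rho(x')\ge\rho(x)e^{-CO_W(x)}$, and $\gamma\norm{\Pi x'}^2\le aV$ by
\eqref{eq-thin}. By Lemma~\ref{lem-G}(a), the last factor is at least
$\mu(\Phi_x)\,\cL_{W\cup U(x)}(b-\gamma\Pi x')$.

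The events $\mathcal E_x$ may overlap. To control this, we guess $x$ from
$(h,\omega)$ by growing a set from $S$. We always add the clusters of the
vertices in the current set. When a new $z\in W$ is in or adjacent to the set,
we guess $x_z=j$ with probability $2^{-j-1}$, and we guess uniformly which of
its six neighbors lie in $\supp x$. We add these neighbors, and also $z$ if
$j>0$. On $\mathcal E_x$, correct guesses recover $x$ and concern only
vertices of $W\cap U(x)$. The procedure has a single output, so
$\sum_x\one_{\mathcal E_x}e^{-CO_W(x)}\le1$. This proves \eqref{eq-step}.

\emph{Inserting many copies.} Let $\Lambda$ be very large and
$J=\lfloor\eta a|\Lambda|/V\rfloor$. Draw $J$ independent elements of
$\mathcal X$ with probabilities proportional to $p$. Translate them by
independent vectors, uniform among those in $\ell\Z^3$ that keep all $U(x)$
inside $\Lambda$. Call the results $x_1,\dots,x_J$, with $S$ translated along.
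Put
\[
W_0=\emptyset,\quad b_0=a\one,\qquad
W_j=W_{j-1}\cup U(x_j),\quad b_j=b_{j-1}-\gamma\Pi x_j' ,
\]
where $x_j'$ is $x_j$ with $W_{j-1}$ removed. Then $|W_j|\le14\eta a|\Lambda|$
and $\norm{b_j-b_0}_1\le K\eta a^2|\Lambda|$.

There are at least $c|\Lambda|$ translations. Averaging over the $j$-th one and
using \eqref{eq-thin} gives
\[
\E\,O_{W_{j-1}}(x_j)\le C\eta aV,\qquad
\E\,b_{j-1}\cdot x_j'\ge(1-C\eta)\,aV .
\]
Apply Jensen's inequality to \eqref{eq-step}. For a small $\eta$, independent
of $a$, $S$ and $V$, we get
\[
\E\log\cL_{W_{j-1}}(b_{j-1})\ge\tfrac14aV+\E\log\cL_{W_j}(b_j).
\]

By Lemma~\ref{lem-G}, $2\log\cL_{W_J}(b_J)$ is at least the variance of
$b_J\cdot h$ under $\mu_{\Lambda\setminus W_J,\beta,\gamma}$. The covariance
matrix of this measure is nonnegative with row sums at most $\chi$. So
replacing $b_J$ by $a\one$ costs at most $Ca^3|\Lambda|$. For fixed $R$, all
but a fraction $CR^3a$ of the vertices are centers of a cube of radius $R$ in
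$\Lambda\setminus W_J$. By monotonicity, their row sums are at least
$\sum_v\mu_{[-R,R]^3,\beta,\gamma}(h_oh_v)$, which tends to $\chi$ as $a\to0$
and then $R\to\infty$. Altogether,
\[
\log\cL_\emptyset(a\one)\ge
\bigl(\tfrac12\chi+\tfrac15\eta-o(1)\bigr)\,a^2|\Lambda|
\]
for large $\Lambda$, where $o(1)$ does not depend on $S$ or $V$. For small $a$
this contradicts Lemma~\ref{lem-upper}.
\end{proof}

Together with Lemma~\ref{lem-thin} we obtain, for every $R_1\ge\ell$,
\begin{equation}\label{eq-LD}
\mu\bigl(\norm{X_S}_1=V,\ X_S\text{ not lumpy at any scale}\ge R_1\bigr)
\le CR_1\,e^{C|S|-cVR_1^{-9/4}} .
\end{equation}

\section{Free boundary conditions for the heights}\label{sec-free}

Fixing the angles outside a box is dual to leaving the heights in the box free.
In this section we carry \eqref{eq-LD} over to that situation. A quantity is
called \emph{negligible} if it is at most $Ce^{-r^c}$.

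Fix a cell $Q$. Let $D$ be the union of $B_2(Q)$, let $D'$ be the union of
$B_2(Q)\setminus B_1(Q)$, and let $Q^+$ be the set of endpoints of $E(Q)$. Let
$\m$ be the infinite measure on $\Z^D$ proportional to
$e^{-\norm{\nabla h}_D^2/2\beta}$, normalized by $\m(h_v=0)=1$. Modulo
constants it is a probability measure, which we call the \emph{free measure}.
Sign clusters are defined as before.

For $k\in\Z$ let $\cG_k$ be the event that $|h_v-k|\le r^{1/10}$ for all $v$,
that $|\bar h_D-k|\le r^{-1/3}$, and that $|\bar h_B-k|\le CR^{-1/3}$ for all
cubes $B\subset D$ of side $R\ge r^{1/10}$.

\begin{lemma}\label{lem-rigid}
Under the free measure, and uniformly under all stiffer measures modulo
constants, some $\cG_k$ occurs except with negligible probability.
\end{lemma}

\begin{proof}
By \eqref{eq-sob} and Lemma~\ref{lem-G}(b), it suffices to show that
$\dist(\bar h_D,\Z)\le r^{-1/3}$. Take about $r$ disjoint cubes of side
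$\lfloor r^{2/3}\rfloor$ in $D$, and a vertex $v_i$ in each. Let $H$ be the
form of the measure. Then \eqref{eq-sob} in each cube and the Poincar\'e
inequality in $D$ give
\[
H(h)+r\bar h_D^2\ge c\sum_ih_{v_i}^2 .
\]
Let $\vartheta(t)=\sum_{k\in\Z}e^{-r(t-k)^2/2}$, which is bounded. We compare
the shifted quotients of these two forms for a constant shift $s$.
Lemma~\ref{lem-G}(a) gives
\[
\frac{\E\,\vartheta(\bar h_D-s)}{\E\,\vartheta(\bar h_D)}\le
\prod_i\frac{\sum_ke^{-c(k-s)^2/2}}{\sum_ke^{-ck^2/2}}\le e^{-cr\dist(s,\Z)^2}.
\]
The left side is at least a constant times the probability that $\bar h_D$ is
within $r^{-1/2}$ of $s+\Z$. Sum over a net of values of $s$.
\end{proof}

A measure pinned at a vertex $z$ can be read modulo constants, by replacing $h$
with $h-h_z$. So the lemma also applies to remainders.

\begin{lemma}\label{lem-cross}
Let $\mathcal C$ be the event that a sign cluster joins $Q^+$ to $D'$. Then
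$\m(\cG_0\cap\mathcal C)$ is negligible.
\end{lemma}

\begin{proof}
It suffices to treat the cluster of a fixed $v\in Q^+$ with
$1\le h_v\le r^{1/10}$. This range of $h_v$ has mass at most $r^{1/10}$.
Condition on $x=X_v$, so that $h=x+y$.

Up to a negligible event, $y\in\cG_k$ for some $k$. We claim that $k=0$ when
$h\in\cG_0$. If $|\supp x|\le r^{5/2}$, this follows from
$\bar x_D\le r^{-2/5}$. Otherwise $y$ vanishes at $r^{5/2}$ vertices. The
Poincar\'e inequality then gives $\bar y_D^2\le Cr^{-1/2}\norm{\nabla y}_D^2$,
so $k\ne0$ has negligible probability.

Thus we may assume that $\bar x_D\le2r^{-1/3}$ and $\bar x_B\le CR^{-1/3}$ for
the cubes in the definition of $\cG_0$. For large $r$ it follows that
$\Pi_Rx\le R^{-1/4}$ for all $R\ge r^{1/10}$. So no $x'$ with $0\le x'\le x$ is
lumpy at such a scale.

Let $D_j$ be the set of vertices within maximum distance $j$ of $Q$, and let
$V_j=\norm{x\one_{D_j}}_1\le r^4$. If the cluster reaches $D'$, there is
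$j\in[r/2,r-1]$ with
\[
V:=V_j\ge r/3,\qquad V_{j+1}-V_{j-1}\le t:=Vr^{-9/10},
\]
since otherwise $V_j$ would grow by a factor $e^{cr^{1/10}}$. Put
$S=\supp x\cap(D_j\setminus D_{j-1})$. Set $h$ to zero on
$\supp x\cap(D_{j+1}\setminus D_j)$ and close the edges there. In the new
configuration $X_S=x':=x\one_{D_j}$. We changed at most $t$ heights, and all
heights are at most $r^{1/10}$. So the loss of weight and the number of
preimages are both at most $e^{Ctr^{1/5}}$.

Formula \eqref{eq-cluster} holds for $\m$ and $x'$, because $U(x')\subset D$.
Moreover $\m(\Phi_{x'})\le C\mu(\Phi_{x'})$. To see this, take $z\in S$ and the
damping $\Psi(h)=\Phi_{x'}(h-h_z)$. Then $\m(\Phi_{x'})$ is the mean of $\Psi$
under the free measure, which is at most $\mu(\Psi)$. Under the tilt
$\Psi\,d\mu$, the event $h_z=0$ has probability at least $c$.

Now apply \eqref{eq-LD} with $R_1=r^{1/10}$, and sum over $j$ and over the sets
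$S$ with $|S|\le t$. The total is at most
\[
r^C\sum_{V\ge r/3}\exp\bigl(CVr^{-7/10}-cVr^{-9/40}\bigr),
\]
which is negligible.
\end{proof}

We return to the gauge field. Let $\Gamma_Q$ be the set of faces with all
corners in $D$. For a finite set $A$ of cells with $Q\notin A$, put
\[
g_{A,Q}(\theta)=\pi_A(w_Q\mid\theta\text{ off }\Gamma_Q),\qquad
\bar g_{A,Q}=g_{A,Q}(0).
\]

\begin{proposition}\label{prop-one}
We have $g_{A,Q}\le\bar g_{A,Q}$ and
$\pi_A(g_{A,Q})\ge(1-\eps)\,\bar g_{A,Q}$, where $\eps$ is negligible
uniformly in $A$, $Q$ and the partition.
\end{proposition}

\begin{proof}
Let $A'=A\cup\{Q\}$. Let $P^A_D$ be the free measure conditioned on
$\nabla h=0$ off $E(A)$, and let $\cF$ be the event that $\nabla h=0$ on
$E(Q)$. Integrating only the angles in $\Gamma_Q$, as in \eqref{eq-dual}, gives
\[
g_{A,Q}(\theta)=\frac1{P^{A'}_D(\cF)}\cdot
\frac{P_D^{A'}(\cos\tau\cdot\nabla h)}{P_D^{A}(\cos\tau\cdot\nabla h)} ,
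\]
where $\tau_e$ is the contribution of the fixed angles to $F_e$. The second
quotient is at most $1$ by Lemma~\ref{lem-G}(a). This proves the first claim.

Let $P^{A'}$ be the height measure of \eqref{eq-dual}. Then
$\pi_A(g_{A,Q})=Z_{A'}/Z_A=1/P^{A'}(\cF)$. So we must show
\begin{equation}\label{eq-flat}
P_D^{A'}(\cF)\ge(1-\eps)\,P^{A'}(\cF).
\end{equation}

Suppose first that all cells of $D$ are in $A'$. Fix the additive constant by
requiring $\bar h_B\in(-\frac12,\frac12]$ for a cube $B\subset D'$ of side $r$.
By Lemmas~\ref{lem-rigid} and~\ref{lem-cross}, $\mathcal C$ has negligible
probability. Condition on the clusters of $D'$ and their heights. The remainder
is a mixture of measures stiffer than $P^{A'}$. Off $\mathcal C$ it agrees with
$h$ on $Q^+$. As $\one_\cF$ is a damping, \eqref{eq-flat} follows.

Otherwise let $I$ be the set of endpoints of the edges of $D$ that are not in
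$E(A')$. Each component of these edges contains a whole cell. By
Lemma~\ref{lem-rigid}, $h$ is constant on $I$ except with negligible
probability. So it suffices to prove \eqref{eq-flat} for $\m$ conditioned on
$h|_I=0$. The previous argument applies, once we know that $\mathcal C$ is
negligible for this measure.

By monotonicity, we may replace $I$ by a cube $B_0\subset I$ of side
$\lceil r^\kappa\rceil$. Conditioning on $h|_{B_0}=0$ multiplies $\m$ by at
most $e^{C|B_0|}$. For small $\kappa>0$, the event $\cG_0\cap\mathcal C$
therefore remains negligible. The complement of $\cG_0$ is negligible by
Lemma~\ref{lem-rigid} and by \eqref{eq-sob} for $B_0$.
\end{proof}

\section{Efficient sampling for the gauge model}\label{sec-efficient}

Proposition~\ref{prop-one} controls typical boundary angles, whereas
\eqref{eq-M} concerns all of them. To close the gap, we write $\pi_A$ as a
local image of a slightly tilted product measure. Building a Gibbs state from
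a bounded number of layers of local maps is an idea that appears in \cite{BK}.

Color the cells by their coordinates modulo $7$. Start with uniform angles, and
treat the cells of $A$ color by color. When $Q$ is treated, let $A_Q$ be the
set of cells treated before. Record the number
\[
p_Q=g_{A_Q,Q}(\theta)/\bar g_{A_Q,Q}\in[e^{-Cr^3},1],
\]
and then redraw the angles in $\Gamma_Q$ from $\pi_{A_Q\cup\{Q\}}$, given the
others. Put $p_Q=1$ for $Q\notin A$.

Let each cell carry an independent seed, which supplies its initial angles and
the randomness of its step. Let $\nu$ be the law of the seeds. As in
Proposition~\ref{prop-alg}, induction shows that the final configuration has
law $\pi_A$ under
\[
d\tilde\nu\;\propto\;\prod_Qp_Q\;d\nu .
\]

Steps of the same color do not interact. So there is an absolute constant $k$
such that $p_Q$ and the final angles in $B_4(Q)$ depend only on the seeds in
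$B_k(Q)$. Furthermore
\begin{equation}\label{eq-small}
\nu(1-p_Q)\le C\eps .
\end{equation}
Indeed, run only the boundedly many steps that can be reached from $Q$ by jumps
of length at most $6$ to earlier colors. This does not change their numbers
$p$. By Proposition~\ref{prop-one}, the product of these numbers has mean at
least $(1-\eps)^C$.

\begin{lemma}\label{lem-wsm}
Let $n=r^4$. For every $A$ and every cell $Q_0$, the laws under $\pi_A$ of the
angles in $B_4(Q_0)$, given any two configurations outside $B_n(Q_0)$, have
negligible total variation distance.
\end{lemma}

\begin{proof}
Write $B_j=B_j(Q_0)$. Carry out the construction above with the outer angles
frozen. Near the boundary we condition on the frozen angles as well, redraw
only the others, and normalize $p_Q$ by the supremum. For $Q\in B_{n-k}$,
nothing changes in $p_Q$ or in the final angles in $B_4(Q)$, as functions of
the seeds. It therefore suffices to show that $\tilde\nu$ is close to $\nu$ on
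$B_k$.

For $Q\in B_{n-k}$ let $d_Q$ be the maximum, over $T\subset B_k(Q)$, of the
conditional $\nu$-mean of $1-p_Q$ given the seeds in $T$. By \eqref{eq-small},
$\nu(d_Q)\le C\eps$. Put $s_j=\sum_{Q\in B_j}\tilde\nu(d_Q)$, and let $e_j$ be
the relative entropy of $\tilde\nu$ with respect to $\nu$ on $B_j$.

Let $k\le j\le n-2k$. Given the seeds outside $B_j$, the density of $\tilde\nu$
is at most the inverse of the conditional $\nu$-mean of $\prod_{B_{j+k}}p_Q$.
We use Jensen's inequality and $-\log p_Q\le Cr^3(1-p_Q)$. The terms with
$Q\in B_{j-k}$ do not see the conditioning, so
\[
e_j\le Cr^3\,(s_{j+k}-s_{j-k}+n^3\eps).
\]
Conversely, the variables $d_Q\in[0,1]$ split into boundedly many
$\nu$-independent families. The entropy inequality for each family gives
\[
s_{j-k}\le C\,(e_j+n^3\eps).
\]
Together these yield $s_{j-k}\le(1-cr^{-3})\,s_{j+k}+Cn^3\eps$. We iterate,
starting from $s_{n-k}\le Cn^3$. This shows that $s_{2k}$ is negligible, and
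hence so is $e_k$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th-main}
Consider the three-dimensional $U(1)$ lattice gauge theory with Villain
action. For every $\beta>0$ there are $c_\beta,m_\beta>0$ such that
\begin{itemize}
\item the model on a cube of $N$ sites, with free or periodic boundary
condition, can be sampled exactly in expected time at most $c_\beta N$, in the
real number model;
\item there is exactly one Gibbs measure $\pi$ on $\Z^3$, and
$|\Cov_\pi(f,g_v)|\le C_{f,g}\,e^{-m_\beta|v|}$ for all bounded local functions
$f,g$, where $g_v$ is the translate of $g$ by $v$;
\item the free energy is analytic at $\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $g_{A,Q}/\bar g_{A,Q}$ takes values in $[0,1]$ and depends only on
the angles in $B_4(Q)$. Its mean is at least $1-\eps$. Its conditional mean
given the angles outside $B_n(Q)$ is $G_{A,Q}/\bar g_{A,Q}$. By
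Lemma~\ref{lem-wsm}, condition \eqref{eq-M} holds for $n=r^4$ and a large
$r=r(\beta)$.

Every sufficiently large cube is a union of cells, so
Proposition~\ref{prop-alg} applies. Condition \eqref{eq-M} is local and thus
also holds on large tori, where the algorithm works without change. The
finitely many smaller sizes are handled by rejection sampling.

Any finite set of faces lies in $B_4(Q_0)$ when $r$ is large. Letting
$r\to\infty$ in Lemma~\ref{lem-wsm} shows that the Gibbs measure is unique, and
that it is the local limit in total variation of the $\pi_\Lambda$.

For the remaining claims fix a large $r$. Let $f_Q$ be complex functions of the
angles in $B_4(Q)$ with $|f_Q|\le\eps$, and put $u_Q=p_Q(1+f_Q)-1$. Then
\[
\pi_A\Bigl(\prod_Q(1+f_Q)\Bigr)=
\frac{\nu\bigl(\prod_Q(1+u_Q)\bigr)}{\nu\bigl(\prod_Qp_Q\bigr)} .
\]
Expanding the product turns the numerator into a polymer partition function.
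The polymers are the $2k$-connected sets $Y$ of cells, with weights
$\nu(\prod_{Q\in Y}u_Q)$. We have $|u_Q|\le2$ and $\nu(|u_Q|)\le C\eps$, and a
fixed fraction of the factors are independent. So the weights are at most
$(C\eps^c)^{|Y|}$ in modulus. The denominator is the case $f_Q=0$.

For large $r$ the criterion of Koteck\'y and Preiss \cite{KP} holds. Both
logarithms are then absolutely convergent sums over clusters of polymers. The
clusters of total size at least $j$ that meet a given cell contribute at most
$e^{-j}$.

Take $1+f_Q$ to be the quotient of the weights $w_Q$ at $\beta+z$ and at
$\beta$. Then $|A|^{-1}\log(Z_A(\beta+z)/Z_A(\beta))$ is analytic and bounded
in a disc that does not depend on $A$. By Vitali's theorem the free energy is
analytic at $\beta$.

Finally, insert instead the two factors $1+zf$ and $1+z'g_v$. The expansion
converges for small $z,z'$, uniformly in $v$ and $A$. The covariance is the
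mixed derivative of the logarithm at $0$. Only clusters that contain both
factors contribute, and these have size at least $c|v|/r-C_{f,g}$. Cauchy's
estimate gives the exponential decay.
\end{proof}

\begin{remark}
The proof gives no explicit bound on $c_\beta$ or $m_\beta$, because
Lemma~\ref{lem-upper} rests on dominated convergence. We do not claim that the
algorithm is practical. The Villain action is used throughout
Sections~\ref{sec-height}--\ref{sec-free}, where the dual measure must be a
lattice Gaussian. Our argument does not cover the Wilson action.
\end{remark}

\end{document}
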